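\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.15in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rnm}{\mathbb{R}^{n\times m}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\svd}{svd}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator*{\argmin}{argmin}

\title{Global Convergence of Proximal Splitting Methods for\\ Rank Constrained Problems: The Critical Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when Douglas-Rachford and relaxed forward-backward splitting are guaranteed to solve a rank constrained problem from every initial point. Grussler and Giselsson proved local convergence if a dual solution has a gap in its singular values. Under a weaker gap condition, we show that convergence is global once the step size exceeds a finite critical value. For every unitarily invariant convex cost and every primal-dual pair, neither this value nor the gap condition can be improved. For strictly monotone costs and almost all data, it follows that the methods converge for large step sizes if and only if the convex relaxation is tight.
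\end{abstract}

\section{Introduction}
Douglas-Rachford and forward-backward splitting (see \cite{LM,BC}) treat the two terms of a problem
\begin{equation}\label{eq:P}
\underset{M\in\Rnm}{\text{minimize}}\quad f_1(M)+f_2(M)
\end{equation}
in separate steps. They were designed for convex terms, but they can be run whenever the required proximal mappings are available. We study the case where $f_2$ is proper, closed and convex, and
\begin{equation}\label{eq:f1}
f_1(M):=h(M)+\chi_{\rk(M)\le r}(M),
\end{equation}
where
\begin{itemize}
\item $h$ is a proper, closed, convex and unitarily invariant function,
\item $\chi_{\rk(\cdot)\le r}$ is zero on matrices of rank at most $r$ and $\infty$ elsewhere.
\end{itemize}
A proximal step for $f_1$ needs only $r$ singular triplets. The question is whether these cheap steps lead to a global solution.

The closest earlier work is by Grussler and Giselsson \cite{GG}, who take for $h$ an increasing convex function of a unitarily invariant norm. Let $M^\star$ and $D^\star$ be primal and dual solutions of the relaxation in which $f_1$ is replaced by its convex envelope, and let $\gamma$ be the step size. They show that if $\sigma_r(D^\star)>\sigma_{r+1}(D^\star)$, then the convex and non-convex iterations coincide near $M^\star+\gamma D^\star$, which gives local convergence. Their ball of attraction grows with $\gamma$, and they infer that any given initial point is covered by some $\gamma$. However, the centre moves with $\gamma$ as well, and the ball never contains the origin. Related warm-start results hold for gradient and extragradient methods on nuclear norm and semidefinite problems \cite{Ga,GK}.

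Guarantees for arbitrary initial points have been of a different kind. The general non-convex theory gives stationary cluster points if one term is smooth and $\gamma$ is small \cite{LP,TP}. Hard thresholding has global guarantees under bounds on a restricted condition number \cite{LB}. Averaged rank-$r$ proximal steps converge if $h+f_2$ itself has low-rank minimizers and grows quadratically \cite{AHHL,Ga2}. For linear constraints, dual ascent with vanishing steps converges along a subsequence under a uniqueness condition \cite{ACO}.

In this paper, we assign to each optimal pair $(M^\star,D^\star)$ a critical step size $\gamma^\star$, which is finite under the condition of \cite{GG} and under a weaker one. For $\gamma>\gamma^\star$, the non-convex methods solve \eqref{eq:P} from \emph{every} initial point (Theorem~\ref{thm:conv}). No growth condition is needed, the rank constraint may be active, and for Douglas-Rachford both $h$ and $f_2$ may be non-smooth. For each $\gamma<\gamma^\star$, there is a strongly convex quadratic $f_2$ with the same optimal pair for which an open set of initial points leads to a non-optimal limit (Theorem~\ref{thm:sharp}). For instance, if $\rk(M^\star)=r$, then
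\[
\gamma^\star=\frac{\sigma_r(M^\star)}{\sigma_r(D^\star)-\sigma_{r+1}(D^\star)}
\qquad\text{and}\qquad
\gamma^\star=\frac{\sigma_1(M^\star)}{\sigma_r(D^\star)-\sigma_{r+1}(D^\star)}
\]
for functions of the Frobenius norm and of the nuclear norm, respectively.

Finally, we ask whether tightness of the relaxation is enough without any gap. For finite and strictly monotone $h$, it is necessary and sufficient for convergence at large step sizes, for almost every linear term in $f_2$ (Theorem~\ref{thm:generic}). The exceptional set cannot be removed. In one of our examples the relaxation has a unique solution, of rank $r$, and yet even local convergence fails for every $\gamma$.

\section{Background}
Let $q:=\min\{m,n\}$ and $1\le r<q$. The vector $\sigma(X)\in\R^q$ lists the singular values of $X\in\Rnm$ in non-increasing order, and $\sigma_0(X):=\infty$. A singular value decomposition (SVD) is a representation $X=\sum_{i=1}^q\sigma_i(X)u_iv_i^T$ with orthonormal systems $(u_i)$ and $(v_i)$. The set $\svd_r(X)$ consists of the sums of the first $r$ terms of all SVDs of $X$. For $x\in\R^q$ we write $x_{1:r}:=(x_1,\dots,x_r)$, and $\diag(x)\in\Rnm$ is the matrix with diagonal $x$. A vector is \emph{ordered} if it is non-negative and non-increasing.

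\subsection{Norms}
We use the inner product $\ip XY:=\trace(X^TY)$ and the Schatten norms $\|X\|_{\ell_p}:=\|\sigma(X)\|_p$. The Frobenius norm $\|\cdot\|_{\ell_2}$ is abbreviated to $\|\cdot\|$. Von Neumann's inequality (see \cite{HJ,Le}) states that
\begin{equation}\label{eq:vN}
\ip XY\le\ip{\sigma(X)}{\sigma(Y)},\quad\text{or equivalently}\quad \|\sigma(X)-\sigma(Y)\|\le\|X-Y\|,
\end{equation}
with equality exactly when $X$ and $Y$ have SVDs with the same $(u_i)$ and $(v_i)$.

\subsection{Functions}
For a proper, possibly non-convex function $f$, let
\begin{align*}
f^*(D)&:=\sup_M\,[\ip DM-f(M)],\\
\partial f(X)&:=\{D: f(M)\ge f(X)+\ip D{M-X}\text{ for all }M\},\\
\prox_f(Z)&:=\argmin_M\,[f(M)+\tfrac12\|M-Z\|^2].
\end{align*}
Unitary invariance means that $h(UMV)=h(M)$ for all orthogonal $U$ and $V$. Together with convexity it gives $h\ge h(0)$. Hence $f_1$ is proper, closed and bounded below, so $\prox_{\gamma f_1}$ has non-empty values and a closed graph. The function
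\[
h_r(y):=h(\diag(y,0,\dots,0)),\qquad y\in\R^r,
\]
is proper, closed, convex and invariant under permutations and sign changes.

\subsection{Optimal Convex Relaxation}
Following \cite{GG2}, the optimal convex relaxation of \eqref{eq:P} is
\begin{equation}\label{eq:R}
\underset{M}{\text{minimize}}\quad f_1^{**}(M)+f_2(M).
\end{equation}
Both problems have the same dual, namely to maximize $-f_1^*(D)-f_2^*(-D)$. Since $h\le f_1^{**}\le f_1$, and since $f_1$ and $f_1^{**}$ have the same affine minorants,
\begin{equation}\label{eq:env}
\rk(M)\le r\quad\Longrightarrow\quad f_1^{**}(M)=f_1(M)\ \text{ and }\ \partial f_1^{**}(M)=\partial f_1(M).
\end{equation}
We call $(M^\star,D^\star)$ an \emph{optimal pair} if
\[
D^\star\in\partial f_1(M^\star)\qquad\text{and}\qquad -D^\star\in\partial f_2(M^\star).
\]
By the Fenchel-Young inequality, this says that $M^\star$ solves \eqref{eq:P}, that $D^\star$ solves the dual, and that there is no duality gap. We measure progress by the closed, non-negative functions
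\begin{align*}
\phi_1(X)&:=f_1(X)-f_1(M^\star)-\ip{D^\star}{X-M^\star},\\
\phi_2(Y)&:=f_2(Y)-f_2(M^\star)+\ip{D^\star}{Y-M^\star}.
\end{align*}
If $p^\star$ is the optimal value of \eqref{eq:P}, then
\begin{equation}\label{eq:value}
f_1(X)+f_2(Y)-p^\star=\phi_1(X)+\phi_2(Y)+\ip{D^\star}{X-Y}.
\end{equation}

\section{Theoretical Results}
The results of this section involve only $f_1$, and their proofs are deferred to the appendix. An \emph{aligned representation} of a pair $(X,D)$ consists of orthonormal systems $(u_i)$, $(v_i)$ and vectors $x,d\in\R^q$ with
\[
X=\sum_{i=1}^qx_iu_iv_i^T,\qquad D=\sum_{i=1}^qd_iu_iv_i^T,\qquad d_{1:r}\in\partial h_r(x_{1:r}),
\]
where $x$, $d_{1:r}$ and $(d_{r+1},\dots,d_q)$ are each ordered and $x_{r+1}=0$. We call $\sum_{i>r}d_iu_iv_i^T$ the \emph{tail}. Replacing it by any $N$ with $N^Tu_i=0$ and $Nv_i=0$ for $i\le r$ gives another aligned pair, with $d_{r+1}=\sigma_1(N)$. The following lemma is essentially known (cf.\ \cite{Le}, \cite[Theorems~1 and~2]{GG} and \cite[Lemma~2]{Ga2}).

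\begin{lem}\label{lem:align}
Let $\gamma>0$. Then:
\begin{enumerate}[i.]
\item $D\in\partial f_1(X)$ if and only if $(X,D)$ has an aligned representation with $d_{r+1}\le d_r$.
\item $X\in\prox_{\gamma f_1}(X+\gamma D)$ if and only if $(X,D)$ has an aligned representation with $d_{r+1}\le d_r+x_r/\gamma$.
\item $\prox_{\gamma f_1}(Z)=\{\prox_{\gamma h}(P):P\in\svd_r(Z)\}$ for all $Z$.
\end{enumerate}
\end{lem}

In the situation of item ii, put $e_i:=0$ for $i\le r$ and $e_i:=\max\{d_i-d_r,0\}$ for $i>r$. Then $E:=\sum_ie_iu_iv_i^T$ satisfies
\begin{equation}\label{eq:split}
D-E\in\partial f_1(X),\qquad\ip EX=0,\qquad\sigma_1(E)\le\sigma_r(X)/\gamma .
\end{equation}
Thus a proximal step produces a subgradient up to the error $E$. The local analysis in \cite{GG} takes place where $E=0$. We allow $E\ne0$ and determine when the monotonicity of $\partial f_1$ compensates for it.

Fix $M^\star$ and $D^\star\in\partial f_1(M^\star)$, and set
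\[
x^\star:=\sigma(M^\star),\qquad d^\star:=\sigma(D^\star),\qquad s:=\rk(M^\star),\qquad\delta:=\sigma_s(D^\star)-\sigma_{r+1}(D^\star).
\]
Let $\mathcal G$ be the set of pairs of non-negative vectors $x,d\in\R^q$, in any order, such that $x$ has exactly $r$ non-zero entries and $\diag(d)\in\partial f_1(\diag(x))$. Write $x_{\min}$ for the smallest non-zero entry of $x$. The \emph{critical step size} is
\begin{equation}\label{eq:crit}
\gamma^\star:=\sup_{(x,d)\in\mathcal G}\ \frac{x_{\min}\sum_{i:\,x_i=0}x_i^\star}{\ip{d-d^\star}{x-x^\star}},
\end{equation}
with the conventions $0/0=0$, $a/0=\infty$ for $a>0$, and $\sup\emptyset=0$. The denominators are non-negative because $\partial f_1$ is monotone and $\diag(d^\star)\in\partial f_1(\diag(x^\star))$. If $\delta>0$, we also define
\[
\hat\gamma:=\max_{1\le i\le s}\ \frac{\sigma_i(M^\star)}{\sigma_i(D^\star)-\sigma_{r+1}(D^\star)},
\]
where $\hat\gamma:=0$ for $s=0$.

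\begin{thm}\label{thm:prox}
Let $\gamma>0$, $Z\in\Rnm$, $X\in\prox_{\gamma f_1}(Z)$ and $D:=(Z-X)/\gamma$. The inequality
\begin{equation}\label{eq:key}
\ip{D-D^\star}{X-M^\star}\ge c\,\phi_1(X)
\end{equation}
holds
\begin{enumerate}[i.]
\item with $c=1-\gamma^\star/\gamma$, if $\gamma\ge\gamma^\star$;
\item with the possibly negative constant $c=1-\hat\gamma/\gamma$, if $\delta>0$;
\item with $c=1$, if $\delta>0$ and $\|Z-M^\star-\gamma D^\star\|\le\gamma\delta/\sqrt2$.
\end{enumerate}
\end{thm}

Items i and ii place no restriction on $Z$. The next result says when $\gamma^\star$ is finite and evaluates it for the common norms.

\begin{prop}\label{prop:value}
The critical step size is finite if and only if $\delta>0$, and then $\gamma^\star\le\hat\gamma\le\sigma_1(M^\star)/\delta$. If $\delta>0$ and $s=r$, then $\gamma^\star\ge\sigma_r(M^\star)/\delta$. If in addition $h=k(\|\cdot\|_{\ell_p})$ with $k$ non-decreasing, then
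\[
\gamma^\star=\begin{cases}\sigma_1(M^\star)/\delta&\text{for }p=1,\\ \sigma_r(M^\star)/\delta&\text{for }2\le p\le\infty.\end{cases}
\]
\end{prop}

\section{Convergence Analysis}
We now apply Theorem~\ref{thm:prox} to two algorithms. In both, $X_t$ may be any element of the proximal set, and $D_t:=(Z_t-X_t)/\gamma$. For each algorithm we define constants $\eta,\kappa$ and a Lyapunov function $V_t$. The latter refers to a pair $(\bar X,\bar D)$ with $-\bar D\in\partial f_2(\bar X)$, for which we write
\[
\bar Z:=\bar X+\gamma\bar D,\qquad\bar\phi_2(Y):=f_2(Y)-f_2(\bar X)+\ip{\bar D}{Y-\bar X}\ge0.
\]

\subsection*{Douglas-Rachford Splitting}
Given $\gamma>0$, $0<\rho<2$ and an initial point $Z_0$, iterate
\[
X_t\in\prox_{\gamma f_1}(Z_t),\qquad Y_t=\prox_{\gamma f_2}(2X_t-Z_t),\qquad Z_{t+1}=Z_t+\rho(Y_t-X_t).
\]
For this method, $\eta:=\kappa:=1$ and $V_t:=\|Z_t-\bar Z\|^2$.

\subsection*{Forward-Backward Splitting}
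Statements about this method presuppose that $f_2$ has an $L$-Lipschitz gradient, $L>0$. Given $\gamma>0$, $0<\rho\le1$ with $\rho\gamma L<2$, and an initial point $Y_0$, iterate
\[
Z_t=Y_t-\gamma\nabla f_2(Y_t),\qquad X_t\in\prox_{\gamma f_1}(Z_t),\qquad Y_{t+1}=Y_t+\rho(X_t-Y_t).
\]
The choice $\rho=1$ is the usual method with $\gamma<2/L$. Averaging with $\rho<1$, as in \cite{AHHL}, makes every $\gamma$ admissible. For this method,
\[
\eta:=1-\sqrt{\rho\gamma L/2},\qquad\kappa:=\max\{1,\gamma L-1\},\qquad V_t:=\|Y_t-\bar X\|^2+2\gamma(1-\rho)\bar\phi_2(Y_t).
\]

\subsection*{Global Convergence}
It is a familiar principle that splitting methods need monotonicity only relative to a solution (see, e.g., \cite{EPLP}). We use it in the following form, which is proven in the appendix. Call $(\bar X,\bar D)$ a \emph{fixed pair} if
\[
\bar X\in\prox_{\gamma f_1}(\bar X+\gamma\bar D)\qquad\text{and}\qquad-\bar D\in\partial f_2(\bar X).
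\]
These are the pairs for which $X_t=Y_t=\bar X$, $Z_t=\bar Z$ is a constant run of the algorithms.

\begin{lem}\label{lem:lyap}
If $-\bar D\in\partial f_2(\bar X)$, then both algorithms satisfy $\|Z_t-\bar Z\|^2\le\kappa^2V_t$ and
\begin{equation}\label{eq:lyap}
V_{t+1}\le V_t-\eta\rho(2-\rho)\|X_t-Y_t\|^2-2\rho\gamma\big[\eta\bar\phi_2(Y_t)+\ip{D_t-\bar D}{X_t-\bar X}\big].
\end{equation}
Moreover, if $(X_t,Y_t,D_t)$ has a cluster point $(X,X,D)$, then $(X,D)$ is a fixed pair.
\end{lem}

\begin{thm}\label{thm:conv}
Let $(M^\star,D^\star)$ be an optimal pair with $\delta>0$, and let $V_t$ refer to this pair. Run either algorithm and assume one of the following:
\begin{enumerate}[(a)]
\item $\gamma>\gamma^\star$ and the initial point is arbitrary. In this case let $c:=1-\gamma^\star/\gamma$.
\item $\gamma>0$ is arbitrary and $\kappa\sqrt{V_0}\le\gamma\delta/\sqrt2$. In this case let $c:=1$.
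\end{enumerate}
Then:
\begin{enumerate}[i.]
\item $\displaystyle\sum_{t=0}^\infty\big[\eta(2-\rho)\|X_t-Y_t\|^2+2\gamma c\,\phi_1(X_t)+2\gamma\eta\,\phi_2(Y_t)\big]\le V_0/\rho$.
\item The iterates are bounded, $X_t-Y_t\to0$, $f_1(X_t)+f_2(Y_t)\to p^\star$, and every cluster point of $X_t$ is a global solution of \eqref{eq:P}.
\item Suppose that $\sigma_{\rk(M)}(D^\star)>\sigma_{r+1}(D^\star)$ for every solution $M$ of \eqref{eq:P}. Then $Z_t$ converges, and $X_t$ and $Y_t$ converge to one global solution. This applies in particular if $\sigma_r(D^\star)>\sigma_{r+1}(D^\star)$, or if the solution is unique.
\end{enumerate}
\end{thm}

\begin{proof}
In case (a), Theorem~\ref{thm:prox}.i bounds the inner product in \eqref{eq:lyap} from below by $c\phi_1(X_t)\ge0$. In case (b), Theorem~\ref{thm:prox}.iii does so whenever $V_t\le V_0$, and hence for all $t$ by induction. Summation gives item i.

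Since $V_t\le V_0$, the sequence $Z_t$ is bounded, and Lemma~\ref{lem:align}.ii gives $\|X_t\|\le\|Z_t\|$. By item i, $X_t-Y_t$, $\phi_1(X_t)$ and $\phi_2(Y_t)$ tend to zero. The closed functions $\phi_1$ and $\phi_2$ therefore vanish at every cluster point of $X_t$. Item ii now follows from \eqref{eq:value}.

For item iii, let $(\bar X,\bar X,\bar D)$ be a cluster point of $(X_t,Y_t,D_t)$. Then $(\bar X,\bar D)$ is a fixed pair, but $\bar D$ need not solve the dual. We claim that nevertheless, for some constant $K$,
\begin{equation}\label{eq:quasi}
\ip{D_t-\bar D}{X_t-\bar X}\ge-K\phi_1(X_t)\qquad\text{for all }t.
\end{equation}
Because $\phi_1(\bar X)=0$, we have $D^\star\in\partial f_1(\bar X)$, and the pair $(\bar X,D^\star)$ defines the same function $\phi_1$. By assumption, Theorem~\ref{thm:prox}.ii applies to this pair. It gives \eqref{eq:quasi} with $D^\star$ in place of $\bar D$. So it remains to bound $\ip{\bar D-D^\star}{X_t-\bar X}$ from above by a multiple of $\phi_1(X_t)$. By the subgradient inequality,
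\begin{equation}\label{eq:sub}
\ip{G-D^\star}{X_t-\bar X}\le\phi_1(X_t)\qquad\text{for all }G\in\partial f_1(\bar X).
\end{equation}
If $\rk(\bar X)<r$, then $\bar D\in\partial f_1(\bar X)$ by \eqref{eq:split}, and \eqref{eq:sub} is the desired bound. If $\rk(\bar X)=r$, let $N$ be the tail of $(\bar X,\bar D)$, so that $N^T\bar X=0$ and $N\bar X^T=0$. In this case $\sigma_r(D^\star)>\sigma_{r+1}(D^\star)$, and there is $\tau>0$ with $\sigma_{r+1}(D^\star)+\tau\sigma_1(N)\le\sigma_r(D^\star)$. By Lemma~\ref{lem:align}.i, both $\bar D-N$ and $D^\star+\tau N$ belong to $\partial f_1(\bar X)$. Inserting them into \eqref{eq:sub} yields the bound $(1+1/\tau)\phi_1(X_t)$. This proves \eqref{eq:quasi}.

Let $\bar V_t$ be the Lyapunov function for $(\bar X,\bar D)$. By \eqref{eq:lyap} and \eqref{eq:quasi}, $\bar V_{t+1}\le\bar V_t+2\rho\gamma K\phi_1(X_t)$, and the last terms are summable. Hence $\bar V_t$ converges. It tends to zero along a subsequence, so $\bar V_t\to0$ and $Z_t\to\bar Z$. Finally, \eqref{eq:quasi} can be rewritten as
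\[
\|X_t-\bar X\|^2\le\ip{Z_t-\bar Z}{X_t-\bar X}+\gamma K\phi_1(X_t),
\]
and the right-hand side tends to zero.
\end{proof}

Under the gap condition $\sigma_r(D^\star)>\sigma_{r+1}(D^\star)$ of \cite{GG}, the region of attraction is thus the whole space for every $\gamma>\gamma^\star$. By item i and \eqref{eq:value}, one of the first $T$ iterates has residual and objective error $O(T^{-1/2})$.

The condition $\delta>0$ is strictly weaker than that gap condition, and it even permits solutions of \eqref{eq:R} with rank above $r$. For example, let $n=m=3$, $r=2$ and $h=\sigma_1$, and let $f_2$ be the indicator function of $\{M:M_{11}=1\}$. Then $M^\star=D^\star=\diag(1,0,0)$ is an optimal pair with $\delta=1$, while $\diag(1,\frac12,\frac12)$ also solves \eqref{eq:R}.

Case (b) extends the local result of \cite{GG} to this weaker condition.\footnote{The radius is stated in \cite{GG} without the factor $1/\sqrt2$, but the two proximal mappings need not agree on that larger ball. For $h=\frac12\|\cdot\|^2$, $r=\gamma=1$ and $M^\star=D^\star=\diag(1,0)$, they differ at $\diag(1.6,0.9)$.}

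\section{Limit Points}
The first result of this section is a converse to Theorem~\ref{thm:conv}(a). It holds for each $h$ and each pair $(M^\star,D^\star)$ individually. Both theorems below are proven in the appendix.

\begin{thm}\label{thm:sharp}
Let $D^\star\in\partial f_1(M^\star)$ and $0<\gamma<\gamma^\star$. There are a strongly convex quadratic function $f_2$ and a matrix $\bar X\ne M^\star$ such that:
\begin{enumerate}[i.]
\item $(M^\star,D^\star)$ is the only optimal pair, and $M^\star$ is the only solution of \eqref{eq:P} and of \eqref{eq:R}.
\item For both algorithms and every admissible $\rho$, there is a non-empty open set of initial points from which $X_t\to\bar X$.
\end{enumerate}
\end{thm}

Consequently, the step sizes that work for all initial points and all $f_2$ with a given optimal pair are those above $\gamma^\star$, possibly together with $\gamma^\star$ itself. By Proposition~\ref{prop:value}, such step sizes exist if and only if $\delta>0$. A particular $f_2$ may of course allow smaller ones.

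Our next result assumes nothing about dual solutions. Call $h$ \emph{strictly monotone} if $h(M)<h(M')$ whenever $\sigma(M)\le\sigma(M')$ entrywise and $\sigma(M)\ne\sigma(M')$. Examples are $k(\|\cdot\|_{\ell_p})$ with $p<\infty$ and $k$ strictly increasing.

\begin{thm}\label{thm:generic}
Let $h$ be finite and strictly monotone, let $f$ be proper, closed and convex, and let $f_2:=f-\ip H\cdot$. For Lebesgue almost every $H\in\Rnm$ for which \eqref{eq:R} has a solution, there is $\gamma_0<\infty$ such that one of the following holds for both algorithms:
\begin{enumerate}[i.]
\item Problems \eqref{eq:P} and \eqref{eq:R} have the same optimal value. For all $\gamma>\gamma_0$ and all initial points, $X_t$ and $Y_t$ converge to the unique solution of \eqref{eq:P}.
\item The optimal values differ. For all $\gamma>\gamma_0$ there is no fixed pair, and there is no initial point from which $X_t$ and $Y_t$ converge to a common limit.
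\end{enumerate}
\end{thm}

That a duality gap can eliminate limit points for large $\gamma$ was observed for the squared Frobenius norm in \cite[Section~5]{GG}.

\section{Examples}
\subsection{Hankel Approximation}
Let $\mathcal H$ be the subspace of Hankel matrices, with orthogonal projection $\Pi$. The problem of approximating $H\in\mathcal H$ in the Frobenius norm by a Hankel matrix of rank at most $r$ is studied numerically in \cite{GG}. It corresponds to $h=\frac12\|\cdot\|^2$ and $f_2=\chi_{\mathcal H}-\ip H\cdot$, and the Douglas-Rachford steps are
\[
X_t\in\tfrac1{1+\gamma}\svd_r(Z_t),\qquad Y_t=\Pi(2X_t-Z_t+\gamma H).
\]
The relaxation is solvable because $f_1^{**}\ge h$. For a general $H\in\Rnm$, the function $f_2$ depends only on $\Pi H$. By Fubini's theorem, Theorem~\ref{thm:generic} therefore holds for almost every $H\in\mathcal H$.

So for almost every Hankel matrix with a tight relaxation, these steps find the optimal approximation from every initial point once $\gamma$ is large. Here $\sigma_i(M^\star)=\sigma_i(D^\star)$ for $i\le r$, and for an optimal pair with $s=r$ the critical step size is
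\[
\gamma^\star=\Big(1-\frac{\sigma_{r+1}(D^\star)}{\sigma_r(D^\star)}\Big)^{-1}.
\]

\subsection{A Tight Relaxation without Local Convergence}
The introduction of \cite{GG} suggests that local convergence holds whenever all solutions of \eqref{eq:R} solve \eqref{eq:P}. Without a gap, this can fail for all $\gamma$ at once. Let $n=m=2$, $r=1$ and $h=\frac12\|\cdot\|^2$. Let $M^\star:=\diag(1,0)$. For $j\ge1$, let $\theta_j:=2^{-j}$ and let $P_j$ be the orthogonal projector onto $(\cos\theta_j,\sin\theta_j)^T$. Define
\[
\psi_0(M):=\frac{\|M-M^\star\|^4}{128},\qquad
\psi_j(M):=\theta_j\Big(\frac{\theta_j^2}{32}+\frac{\theta_j}8\|M-P_j\|-\ip{I-P_j}M\Big).
\]
The function $\psi:=\sup_{j\ge0}\psi_j$ is finite and convex. Put $f_2:=\psi-\trace$.

Let $M=M^\star$ or $M=P_i$ with $i\ne j$. Then $\tau:=\|M-P_j\|=\sqrt2\sin\alpha$ for some $\alpha\in[\theta_j/2,1/2]$, and $\ip{I-P_j}M=\tau^2/2$. Hence $\tau\ge\theta_j/2$ and $\psi_j(M)\le-\theta_j\tau^2/8<0$. Moreover, $\psi_0(P_j)\le\theta_j^4/32<\psi_j(P_j)$. It follows that $\psi(P_j)=\psi_j(P_j)$, and that $\psi\ge0$ vanishes exactly at $M^\star$.

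By Lemma~\ref{lem:align}.i, $I\in\partial f_1(M^\star)$. Thus $(M^\star,I)$ is an optimal pair, and $M^\star$ is the unique solution of \eqref{eq:P} and \eqref{eq:R}. Each $\psi_j$ with $j\ge1$ is $2\theta_j$-Lipschitz and negative at $M^\star$. So $\psi(M)=o(\|M-M^\star\|)$, and $I$ is the only dual solution.

Now let $G_j:=I+\theta_j(I-P_j)$. Since $\partial\psi_j(P_j)\subset\partial\psi(P_j)$, we have $-G_j\in\partial f_2(P_j)$. If $\gamma\theta_j<1$, then Lemma~\ref{lem:align}.iii gives $\prox_{\gamma f_1}(P_j+\gamma G_j)=\{P_j\}$. Started at $P_j+\gamma G_j$, Douglas-Rachford therefore stays at the non-optimal point $P_j$. For every $\gamma$, these initial points converge to $M^\star+\gamma I$ as $j\to\infty$.

\section{Conclusion}
A gap in the dual singular values makes proximal splitting globally convergent for rank constrained problems, provided that the step size exceeds the critical value \eqref{eq:crit}. Below this value, attracting non-optimal limit points can occur. For finite, strictly monotone costs and almost all data, the methods with large steps succeed exactly when the convex relaxation does. The critical value depends on the unknown optimal pair, and we have not addressed how to estimate it during the iteration.

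\appendix
\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:align}}
\begin{proof}
By \eqref{eq:vN}, $f_1^*(D)\le h_r^*(\sigma(D)_{1:r})$. Testing with matrices built from the first $r$ singular vector pairs of $D$ gives equality. For $\rk(X)\le r$, $x=\sigma(X)$ and $d=\sigma(D)$, it follows that
\[
f_1(X)+f_1^*(D)-\ip XD=\big[h_r(x_{1:r})+h_r^*(d_{1:r})-\ip xd\big]+\big[\ip xd-\ip XD\big].
\]
Both brackets are non-negative, and $D\in\partial f_1(X)$ exactly when both vanish. With the equality case of \eqref{eq:vN}, this proves item i.

Next, let $z:=\sigma(Z)$ and $y:=\prox_{\gamma h_r}(z_{1:r})$. Sorting the absolute values of $y$ does not increase the proximal objective, so $y$ is ordered by uniqueness. The same argument applies to $z_{1:r}-y$, which equals $\prox_{(\gamma h_r)^*}(z_{1:r})$ by Moreau's decomposition. For $\rk(M)\le r$, \eqref{eq:vN} gives
\[
\gamma h(M)+\tfrac12\|M-Z\|^2\ge\gamma h_r(\sigma(M)_{1:r})+\tfrac12\|\sigma(M)-z\|^2,
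\]
and the right-hand side is minimal exactly for $\sigma(M)_{1:r}=y$. By the equality case,
\begin{equation}\label{eq:proxform}
\prox_{\gamma f_1}(Z)=\Big\{\sum_{i\le r}y_iu_iv_i^T:\ Z=\sum_{i\le q}z_iu_iv_i^T\text{ is an SVD}\Big\}.
\end{equation}
With $x:=(y,0)$ and $d:=(z-x)/\gamma$, this is an aligned representation, and $z_{r+1}\le z_r$ is the inequality in item ii. Conversely, in a representation as in item ii, the vector $z:=x+\gamma d$ is ordered and $x_{1:r}=\prox_{\gamma h_r}(z_{1:r})$, so \eqref{eq:proxform} applies.

The derivation of \eqref{eq:proxform} is also valid for $r=q$. For $P=\sum_{i\le r}z_iu_iv_i^T$ it gives $\prox_{\gamma h}(P)=\sum_i\hat y_iu_iv_i^T$, where $\hat y=\prox_{\gamma h_q}(z_{1:r},0)$ and $0\le\hat y\le(z_{1:r},0)$. The last $q-r$ entries of $\hat y$ thus vanish, which forces $\hat y=(y,0)$. This proves item iii.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:prox}}
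\begin{proof}
Represent $(X,D)$ as in Lemma~\ref{lem:align}.ii, and represent $(M^\star,D^\star)$ as in Lemma~\ref{lem:align}.i with vectors $u_i^\star$ and $v_i^\star$.

\emph{Item i.} Let $e$ and $E$ be as in \eqref{eq:split}, and put $\tilde d:=d-e$ and $A:=\ip{D-E-D^\star}{X-M^\star}$. By \eqref{eq:split}, $A\ge\phi_1(X)$, and the left-hand side of \eqref{eq:key} equals $A-\ip E{M^\star}$. It therefore suffices to show that
\begin{equation}\label{eq:AE}
\gamma^\star A-\gamma\ip E{M^\star}\ge0.
\end{equation}
If $x_r=0$, then $E=0$ and this is clear. Otherwise we reduce to diagonal matrices, in the manner of Mirsky's proof of \eqref{eq:vN} \cite{Mi}. The left-hand side of \eqref{eq:AE} is
\[
\gamma^\star\big(\ip{\tilde d}x+\ip{d^\star}{x^\star}\big)-\sum_{i,j}w_{ij}(u_i^Tu_j^\star)(v_i^Tv_j^\star),\qquad
w_{ij}:=\gamma^\star(\tilde d_ix_j^\star+x_id_j^\star)+\gamma e_ix_j^\star\ge0.
\]
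We have $(u_i^Tu_j^\star)(v_i^Tv_j^\star)\le B_{ij}:=\frac12[(u_i^Tu_j^\star)^2+(v_i^Tv_j^\star)^2]$. All row and column sums of $B$ are at most one, so $B$ lies entrywise below a doubly stochastic matrix. By Birkhoff's theorem, $\sum_{i,j}w_{ij}B_{ij}\le\sum_jw_{\pi(j)j}$ for some permutation $\pi$. Writing $x^\pi_j:=x_{\pi(j)}$, we obtain
\[
\gamma^\star A-\gamma\ip E{M^\star}\ge\gamma^\star\ip{\tilde d^\pi-d^\star}{x^\pi-x^\star}-\gamma\ip{e^\pi}{x^\star}.
\]
Here $(x^\pi,\tilde d^\pi)\in\mathcal G$ by Lemma~\ref{lem:align}.i. The vector $\gamma e^\pi$ vanishes on the support of $x^\pi$, and its entries are at most $x_r=x^\pi_{\min}$. So the right-hand side is non-negative by \eqref{eq:crit}.

\emph{Item ii.} Define
\[
Q:=\sum_{i\le r}u_iv_i^T,\qquad\beta:=\sum_ix_i^\star-\ip Q{M^\star}\ge0,\qquad\epsilon:=\max\{d_{r+1}-d_s,0\},
\]
with $\epsilon:=0$ if $s=0$. Then $\gamma\epsilon\le x_r$. The $s$ largest singular values of $D+\epsilon Q$ are $d_i+\epsilon$ for $i\le s$. Applying \eqref{eq:vN} to this matrix and $M^\star$ gives $\ip d{x^\star}\ge\ip D{M^\star}-\epsilon\beta$. Since $d_{1:r}\in\partial h_r(x_{1:r})$,
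\[
f_1(M^\star)-f_1(X)\ge\ip d{x^\star-x}\ge\ip D{M^\star-X}-\epsilon\beta,
\]
that is,
\begin{equation}\label{eq:loss}
\ip{D-D^\star}{X-M^\star}\ge\phi_1(X)-\epsilon\beta.
\end{equation}
Let $\omega:=\sum_{i\le r}d_i^\star-\ip Q{D^\star}$. We use $d^\star_{1:r}\in\partial h_r(x^\star_{1:r})$, and then \eqref{eq:vN} for $X-x_rQ$ and $D^\star$, to get
\[
\phi_1(X)\ge\ip{d^\star}x-\ip{D^\star}X\ge x_r\omega.
\]
Now consider $\hat\gamma D^\star-M^\star=\sum_i(\hat\gamma d_i^\star-x_i^\star)u_i^\star v_i^{\star T}$. By the definition of $\hat\gamma$, its first $r$ coefficients are at least $\hat\gamma d_{r+1}^\star$, while the others lie in $[0,\hat\gamma d^\star_{r+1}]$. So the first $r$ coefficients are its $r$ largest singular values, in some order. By \eqref{eq:vN},
\[
\ip Q{\hat\gamma D^\star-M^\star}\le\sum_{i\le r}(\hat\gamma d_i^\star-x_i^\star),
\]
which says that $\beta\le\hat\gamma\omega$. Altogether, $\gamma\epsilon\beta\le x_r\beta\le\hat\gamma\phi_1(X)$, and \eqref{eq:loss} gives the claim.

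\emph{Item iii.} By \eqref{eq:loss}, it suffices to show that $\epsilon=0$ when $s\ge1$. Let $z:=\sigma(Z)=x+\gamma d$ and $z^\star:=\sigma(M^\star+\gamma D^\star)=x^\star+\gamma d^\star$. The non-expansive map $\mathrm{Id}-\prox_{\gamma h_r}$ sends $z_{1:r}$ to $\gamma d_{1:r}$ and $z^\star_{1:r}$ to $\gamma d^\star_{1:r}$. With \eqref{eq:vN}, this gives
\[
\gamma|d_s-d_s^\star|+\gamma|d_{r+1}-d_{r+1}^\star|\le\|z_{1:r}-z^\star_{1:r}\|+|z_{r+1}-z^\star_{r+1}|\le\sqrt2\,\|z-z^\star\|\le\gamma\delta.
\]
Hence $d_s\ge d_{r+1}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:value}}\label{app:value}
We begin with a construction that is also used for Theorem~\ref{thm:sharp}. By Lemma~\ref{lem:align}.i and unitary invariance, we may assume that $M^\star=\diag(x^\star)$ and $D^\star=\diag(d^\star)$. Let $(x,d)\in\mathcal G$, let $J$ be the support of $x$, and let $\mathbf 1_{J^c}$ be the indicator vector of its complement. For $\gamma>0$ and $0\le\theta\le1$, put
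\begin{equation}\label{eq:test}
\bar X:=\diag(x),\qquad\bar D:=\diag\big(d+\theta\gamma^{-1}x_{\min}\mathbf 1_{J^c}\big).
\end{equation}
By Lemma~\ref{lem:align}.i, $x$ and $d$ attain equality in the rearrangement inequality, so one permutation orders both. Lemma~\ref{lem:align}.ii then shows that $\bar X\in\prox_{\gamma f_1}(\bar X+\gamma\bar D)$. If $\theta<1$, the diagonal entries of $\bar X+\gamma\bar D$ indexed by $J$ strictly exceed all others. Furthermore,
\begin{equation}\label{eq:testip}
\ip{\bar D-D^\star}{\bar X-M^\star}=\ip{d-d^\star}{x-x^\star}-\frac\theta\gamma\,x_{\min}\sum_{i\notin J}x_i^\star.
\end{equation}

\begin{proof}
If $s=0$, then $\gamma^\star=\hat\gamma=0$ and $\delta=\infty$. So let $s\ge1$. If $\delta>0$, take $\theta=1$ and $\gamma=\hat\gamma$. Theorem~\ref{thm:prox}.ii shows that \eqref{eq:testip} is non-negative on all of $\mathcal G$, whence $\gamma^\star\le\hat\gamma\le x_1^\star/\delta$.

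For the lower bounds, let $y\in\R^r$ be ordered and positive with $d^\star_{1:r}\in\partial h_r(y)$, and let $i\le s$. Exchange entries $i$ and $r+1$ in both $(y,0,\dots,0)$ and $(d_1^\star,\dots,d_r^\star,d_r^\star,d_{r+2}^\star,\dots,d_q^\star)$. The result lies in $\mathcal G$, so
\begin{equation}\label{eq:lower}
\gamma^\star\ge\frac{y_r\,x_i^\star}{y_i(d_i^\star-d_{r+1}^\star)+x_i^\star(d_i^\star-d_r^\star)}.
\end{equation}
The condition $d^\star_{1:r}\in\partial h_r(y)$ holds if $y$ arises from $x^\star_{1:r}$ by averaging over a block of indices on which $d^\star$ is constant. Indeed, such averaging does not increase $h_r-\ip{d^\star_{1:r}}\cdot$, which is minimal at $x^\star_{1:r}$.

If $\delta=0$, average over $\{s,\dots,r\}$ and take $i=s$. The denominator in \eqref{eq:lower} vanishes and the numerator does not, so $\gamma^\star=\infty$. If $\delta>0$ and $s=r$, the choice $y=x^\star_{1:r}$, $i=r$ gives $\gamma^\star\ge x_r^\star/\delta$.

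Finally, let in addition $h=k(\|\cdot\|_{\ell_p})$. Since $k$ is non-decreasing, the positive vector $d^\star_{1:r}$ is normal at $x^\star_{1:r}$ to the $\ell_p$-ball of radius $\|x^\star\|_p$. For $p<\infty$, this means that $d_i^\star=a(x_i^\star)^{p-1}$ for $i\le r$ and some $a>0$. For $p=\infty$, it forces $x_1^\star=\dots=x_r^\star$. If $p=1$, we may average over $\{1,\dots,r\}$ and take $i=1$, which gives $\gamma^\star\ge x_1^\star/\delta$. If $p\ge2$, then $x_i^\star/d_i^\star\le x_r^\star/d_r^\star$ for $i\le r$, and therefore
\[
\frac{x_i^\star}{d_i^\star-d_{r+1}^\star}=\frac{x_i^\star/d_i^\star}{1-d_{r+1}^\star/d_i^\star}\le\frac{x_r^\star/d_r^\star}{1-d_{r+1}^\star/d_r^\star}=\frac{x_r^\star}\delta.
\]
In both cases the lower bound equals $\hat\gamma$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lyap}}
\begin{proof}
Write $\Delta:=X_t-Y_t$ and $A:=\ip{D_t-\bar D}{X_t-\bar X}$. For Douglas-Rachford, $G:=\Delta/\gamma-D_t\in\partial f_2(Y_t)$. Using $\Delta=\gamma(D_t+G)$, we find
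\[
\ip{Z_t-\bar Z}\Delta=\|\Delta\|^2+\gamma A+\gamma\ip{G+\bar D}{Y_t-\bar X}\ge\|\Delta\|^2+\gamma A+\gamma\bar\phi_2(Y_t).
\]
Expanding $V_{t+1}=\|Z_t-\bar Z-\rho\Delta\|^2$ gives \eqref{eq:lyap}.

For forward-backward, let $G:=\nabla\bar\phi_2(Y_t)$, so that $\Delta=-\gamma(D_t-\bar D)-\gamma G$. Then
\[
\|Y_{t+1}-\bar X\|^2=\|Y_t-\bar X\|^2-\rho(2-\rho)\|\Delta\|^2-2\rho\gamma\big[A+\ip G{Y_t-\bar X}+\ip G\Delta\big].
\]
The descent lemma gives $\bar\phi_2(Y_{t+1})\le\bar\phi_2(Y_t)+\rho\ip G\Delta+\frac L2\rho^2\|\Delta\|^2$. With $\mu:=1-\eta=\sqrt{\rho\gamma L/2}$, it follows that
\[
V_{t+1}-V_t\le\big[2\mu^2\rho(1-\rho)-\rho(2-\rho)\big]\|\Delta\|^2-2\rho\gamma\big[A+\ip G{Y_t-\bar X}+\rho\ip G\Delta\big].
\]
By convexity and cocoercivity (see \cite{BC}), $\ip G{Y_t-\bar X}$ is at least $\bar\phi_2(Y_t)$ and at least $\|G\|^2/L$. It is thus at least $\eta\bar\phi_2(Y_t)+\mu\|G\|^2/L$. Completing the square,
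\[
-2\rho\gamma\big[\mu\|G\|^2/L+\rho\ip G\Delta\big]\le\mu\rho^2\|\Delta\|^2.
\]
Since $2\mu^2\rho(1-\rho)+\mu\rho^2\le\mu\rho(2-\rho)$, we arrive at \eqref{eq:lyap}. Cocoercivity and $\|G\|\le L\|Y_t-\bar X\|$ also give
\[
\|Z_t-\bar Z\|^2=\|Y_t-\bar X-\gamma G\|^2\le\|Y_t-\bar X\|^2+\gamma(\gamma-2/L)\|G\|^2\le\kappa^2V_t.
\]

For the last claim, note that $\pm\Delta/\gamma-D_t\in\partial f_2(Y_t)$, with the sign depending on the algorithm, and that $\partial f_2$ and $\prox_{\gamma f_1}$ have closed graphs.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
\begin{proof}
We work in the coordinates of Appendix~\ref{app:value}. Since $\gamma<\gamma^\star$, there are $(x,d)\in\mathcal G$ and $\theta<1$ for which \eqref{eq:testip} is negative. Let $(\bar X,\bar D)$ be given by \eqref{eq:test}. The matrices $S:=\bar X-M^\star$ and $T:=D^\star-\bar D$ lie in the subspace $\mathcal D$ of diagonal matrices, and $\ip ST>0$. Define a linear map by
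\[
\mathcal AM:=M-\frac{\ip SM}{\|S\|^2}S+\frac{\ip TM}{\ip ST}T\quad\text{on }\mathcal D,\qquad\mathcal AM:=\gamma^{-1}M\quad\text{on }\mathcal D^\perp.
\]
The first formula is the BFGS update of the identity. The map $\mathcal A$ is self-adjoint and positive definite, and $\mathcal AS=T$. Let
\[
f_2(M):=\tfrac12\ip{M-M^\star}{\mathcal A(M-M^\star)}-\ip{D^\star}M.
\]
Then $\nabla f_2(M^\star)=-D^\star$, which together with strong convexity gives item i. Also $\nabla f_2(\bar X)=-\bar D$, so $(\bar X,\bar D)$ is a fixed pair. It remains to show that it attracts.

At $\bar Z=\bar X+\gamma\bar D$ we have $\sigma_r(\bar Z)>\sigma_{r+1}(\bar Z)$. Near $\bar Z$, the map $\svd_r$ is therefore single-valued and smooth, being the product of a spectral projector of $ZZ^T$ with $Z$. By Lemma~\ref{lem:align}.iii, there are a ball $\mathcal B$ centred at $\bar Z$ and $K\ge1$ such that $R_1:=2\prox_{\gamma f_1}-\mathrm{Id}$ is single-valued and $K$-Lipschitz on $\mathcal B$. Shrink $\mathcal B$ so that for $Z\in\mathcal B\cap\mathcal D$, the entries indexed by $J$ are the largest in modulus. By \eqref{eq:proxform}, $\prox_{\gamma f_1}(Z)$ then lies in the subspace $\mathcal S\subset\mathcal D$ of matrices supported on $J$. All matrices in $\mathcal S$ have rank at most $r$, so
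\begin{equation}\label{eq:locconv}
\prox_{\gamma f_1}=\prox_{\gamma(h+\chi_{\mathcal S})}\quad\text{on }\mathcal B\cap\mathcal D.
\end{equation}
As $h+\chi_{\mathcal S}$ is convex, $R_1$ is non-expansive on $\mathcal B\cap\mathcal D$.

\emph{Douglas-Rachford.} The affine map $R_2:=2\prox_{\gamma f_2}-\mathrm{Id}$ takes its values in $\mathcal D$. Its linear part $(\mathrm{Id}-\gamma\mathcal A)(\mathrm{Id}+\gamma\mathcal A)^{-1}$ has norm $\lambda<1$. For $Z_t\in\mathcal B$,
\[
Z_{t+1}=(1-\tfrac\rho2)Z_t+\tfrac\rho2R_2(R_1(Z_t)),\qquad R_2(R_1(\bar Z))=\bar Z.
\]
Let $a_t$ and $b_t$ be the norms of the components of $Z_t-\bar Z$ in $\mathcal D$ and $\mathcal D^\perp$. Then $\|R_1(Z_t)-R_1(\bar Z)\|\le a_t+Kb_t$, and so
\[
a_{t+1}\le(1-\tfrac\rho2)a_t+\tfrac{\rho\lambda}2(a_t+Kb_t),\qquad b_{t+1}=(1-\tfrac\rho2)b_t.
\]
Thus $a_t+Kb_t$, which bounds $\|Z_t-\bar Z\|$, contracts by the factor $1-\frac\rho2(1-\lambda)$. If $Z_0$ is close enough to $\bar Z$, the iterates stay in $\mathcal B$, $Z_t\to\bar Z$ and $X_t\to\bar X$.

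\emph{Forward-backward.} By the choice of $\mathcal A$ on $\mathcal D^\perp$, every $Z_t$ is diagonal. While $Z_t\in\mathcal B$, \eqref{eq:locconv} gives $\ip{D_t-\bar D}{X_t-\bar X}\ge0$. Lemma~\ref{lem:lyap} then yields $V_{t+1}\le V_t-2\rho\gamma\eta\bar\phi_2(Y_t)$. If $Y_0$ is close enough to $\bar X$, the bound $\|Z_t-\bar Z\|^2\le\kappa^2V_t$ keeps all $Z_t$ in $\mathcal B$, and $\bar\phi_2(Y_t)\to0$. By strong convexity $Y_t\to\bar X$, and hence $Z_t\to\bar Z$ and $X_t\to\bar X$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:generic}}
\begin{proof}
Every matrix is a convex combination of matrices of rank at most one, so $f_1^{**}$ is finite. We use the following result of Drusvyatskiy and Lewis \cite[Corollary~3.5]{DL}. If $F$ is proper and convex, then for almost every $H$ the function $F_H:=F-\ip H\cdot$ has at most one minimizer $M^\star$, and this minimizer satisfies $0\in\ri\partial F_H(M^\star)$, where $\ri$ denotes the relative interior. Take $F:=f_1^{**}+f$, and fix such an $H$ for which $M^\star$ exists.

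\emph{Case 1: $s:=\rk(M^\star)\le r$.} By \eqref{eq:env}, $M^\star$ is the unique solution of \eqref{eq:P}, and the optimal values agree. By \eqref{eq:env} and \cite[Theorem~23.8 and Corollary~6.6.2]{Ro},
\[
\ri\partial F_H(M^\star)=\ri\partial f_1(M^\star)+\ri\partial f_2(M^\star).
\]
So there is an optimal pair with $D^\star\in\ri\partial f_1(M^\star)$. We show that $\delta>0$. Item i then follows from Proposition~\ref{prop:value} and Theorem~\ref{thm:conv}.

We may assume $s\ge1$. Setting $x_s^\star$ to zero lowers $h_r(x^\star_{1:r})$ by a positive amount, and by at most $d_s^\star x_s^\star$. Hence $d_s^\star>0$. Let $N$ be the tail in a representation of $(M^\star,D^\star)$ as in Lemma~\ref{lem:align}.i. Then $D^\star-N\in\partial f_1(M^\star)$. Since $D^\star$ is a relative interior point, $D':=D^\star+\tau N\in\partial f_1(M^\star)$ for some $\tau>0$. By Lemma~\ref{lem:align}.i,
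\[
\sum_{i\le s}x_i^\star\sigma_i(D')=\ip{M^\star}{D'}=\sum_{i\le s}x_i^\star d_i^\star.
\]
As $\sigma_i(D')\ge d_i^\star$, we get $\sigma_i(D')=d_i^\star$ for $i\le s$. On the other hand,
\[
\sum_{i\le s}\sigma_i(D')\ge\sum_{i<s}d_i^\star+(1+\tau)d_{r+1}^\star.
\]
Thus $d_{r+1}^\star\le d_s^\star/(1+\tau)<d_s^\star$.

\emph{Case 2: $\rk(M^\star)>r$.} The closed convex function $F_H$ has a unique minimizer, so its level sets are bounded \cite[Corollary~8.7.1]{Ro}. Hence every minimizing sequence converges to $M^\star$, and $F_H\ge a\|\cdot\|-b$ for some $a>0$ and $b\in\R$. In particular, no minimizing sequence consists of matrices of rank at most $r$, and the optimal values differ.

If $(X,D)$ is a fixed pair, then \eqref{eq:env} and \eqref{eq:split} give $-E\in\partial F_H(X)$ and
\[
F_H(X)\le F_H(M^\star)+\ip E{M^\star}\le F_H(M^\star)+\gamma^{-1}\|X\|\,\|M^\star\|_{\ell_1}.
\]
Suppose that fixed pairs exist for a sequence of step sizes tending to infinity. By the linear lower bound on $F_H$, their first components are bounded. They then form a minimizing sequence of rank at most $r$, which is impossible. So there is no fixed pair for large $\gamma$.

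Finally, suppose that $X_t$ and $Y_t$ have a common limit. Since $h_r$ is finite, $\partial h_r$ is bounded on bounded sets, and Lemma~\ref{lem:align}.ii shows that $D_t$ is bounded. Lemma~\ref{lem:lyap} then provides a fixed pair, which cannot happen for large $\gamma$.
\end{proof}

\end{document}
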